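# Private Semantic Communication with Independent Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private semantic communication an encoder discloses $U=f(X)+M$, where $f(X)$ is the semantic of a source $X$ and the noise $M$ protects private data $S$. Existing designs let the noise depend on the data, so it can cancel the semantic. We ask what is achievable when the noise is independent of the data. We consider finite memoryless sources, semantics designed over blocks, and perfect privacy in the sense that the leakage tends to zero before the block length grows.

If the semantic may use $S$, the optimal utility rate for a task $h(X)$ is $\min\{H(h(X)|S),\ \min_s H(X|S=s)\}$, compared with $H(h(X)|S)$ for unrestricted noise. In the same setting we find the optimal weighted rate for several tasks that select independent components. The components share one entropy budget, so the problem does not split into parallel problems. If $S$ is hidden from the semantic, we give single-letter bounds and a necessary and sufficient condition for a positive rate.

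## I. Introduction

A semantic communication system sends a function of the source that is matched to the receiver's tasks. This function is usually correlated with sensitive attributes, and a common protection is to add noise to it.

In [1], Zamani, Daei, Oechtering and Skoglund model the disclosed data as $U=f(X)+M$ and bound the privacy-utility trade-off for one or several tasks. They first construct a good message $\bar U$ and then set $M=\bar U-f(X)$. Every mechanism can be written in this way, so the additive form imposes no restriction. It does impose one if the noise is drawn without seeing the data, for example by a separate device or by the channel.

In [2] and [3], functional representation lemmas give perfectly private mechanisms for an encoder that observes $S$. Over long blocks they attain the rate $H(h(X)|S)$. In [4], perfect privacy with hidden $S$ is reduced to linear programming and its feasibility is characterized. In [5], parallel mechanisms are shown to be optimal for independent components whose private features are functions of the components. None of these works restricts the form of the mechanism. In [6], additive Gaussian filters for continuous data are studied near perfect privacy. In [7], additive noise is shown to lose nothing in a differential privacy problem. In [8], distributions with band-limited characteristic functions give perfect secrecy at a relay.

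Here we keep the model of [1], require $M$ to be independent of the data, and optimize both $f$ and the law of $M$. To our knowledge this problem has not been studied. We show that the *least* uncertain value of $S$, however rare, limits the utility. When $S$ is observable, this is the only loss for the task models of [1].

The converse uses the slow entropy growth of convolution powers on abelian groups, an idea from the theory of random walks [9]. The construction combines Lewis weights and the associated sampling method [10]–[12], the Gram–Schmidt walk [13], and the fixed-point method introduced for spherical designs in [14].

## II. System Model and Problem Formulation

Let $(S,X)$ have finite alphabets and positive marginals. The user has tasks $Y_j=h_j(X)$ with priorities $\lambda_j>0$, $1\le j\le L$. Superscript $n$ denotes $n$ i.i.d. copies. Logarithms are natural.

**Hidden private data:** An *additive mechanism* is $U=f(X^n)+M$, where $f:\mathcal X^n\to\mathbb R^T$ is deterministic and $M$ is independent of $(S^n,X^n)$. Define

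$$
a_n(\epsilon)=\sup_{T,f,P_M:\ I(S^n;U)\le\epsilon}\ \sum_j\lambda_jI(Y_j^n;U),
\qquad
C=\lim_{n\to\infty}\frac1n\lim_{\epsilon\downarrow0}a_n(\epsilon). \tag{1}
$$

The outer limit exists because concatenating mechanisms makes the inner limit superadditive. For a single task we take $\lambda_1=1$.

**Observable private data:** Here $f$ may depend on $(S^n,X^n)$. This is the previous scenario with source $(S,X)$, restricted to its support. We write $C_{\rm obs}$ for the rate.

**Remark 1.** On $\mathbb R^T$, zero leakage forces $f(X^n)$ itself to be independent of $S^n$. Indeed, the characteristic function of $M$ is nonzero near the origin, and those of $f(X^n)$ given $S^n$ are analytic. This is why (1) lets $\epsilon\downarrow0$. Our lower bounds use a scalar integer semantic and finitely supported integer noise. The proofs also give all three theorems for scalar addition modulo one with exactly zero leakage, taking the upper limit in $n$.

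**Notation:** Let

$$V=\operatorname{span}\{P_{X|S=s}\}\subseteq\mathbb R^{\mathcal X}.$$

For $n$ letters the corresponding space is $V_n=V^{\otimes n}$. We write $\|v\|$ for the $\ell_1$ norm and $v_A$ for the restriction of $v$ to $A$.

A function $g$ on $\mathcal X^n$ is *private* if $g-c\perp V_n$ for some constant $c$, that is, if $\mathbb E[g(X^n)|S^n]=c$. A channel $W$ is private if every $W(b|\cdot)$ is private. This means that its output is independent of $S^n$. Products of private functions of disjoint sets of letters are private.

By Lewis's theorem [10], [12], there are weights $w(x)>0$ and unit vectors $u_x\in\mathbb R^d$, where $d=\dim V$, such that

$$
\sum_xw(x)u_xu_x^{\mathsf T}=I_d,\qquad V=\{(w(x)\langle u_x,y\rangle)_x:\ y\in\mathbb R^d\}. \tag{2}
$$

Products of the weights and tensor products of the vectors satisfy (2) for $V_n$, and we use the same symbols for them. From (2),

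$$\sum_xw(x)\langle u_x,u_{x'}\rangle^2=1\quad\text{for every }x'. \tag{3}$$

In particular $w\le1$. Define

$$
\overline H=\min\{H(P):P\in V\text{ is a pmf}\},\qquad
\underline H=\min_{v\in V,\ \|v\|=1}\sum_x|v(x)|\log\frac1{w(x)} .
$$

## III. Main Results

We first state three lemmas. For a finitely supported law $\nu$ and any law $Q$, let $\Phi(\nu,Q)=I(A;A+M)$, where $A\sim\nu$ and $M\sim Q$ are independent. Let $H_b$ be the binary entropy function.

The first lemma says that inputs with nearly the same output law carry nearly the same information. Its bound does not depend on the entropy or support of the noise.

**Lemma 1.** Let $\alpha,\beta$ be laws on a common set of $k$ points of $\mathbb R^T$ or $\mathbb R/\mathbb Z$. Let $\tau$ be the total variation distance between $\alpha*Q$ and $\beta*Q$. Then

$$|\Phi(\alpha,Q)-\Phi(\beta,Q)|\le2k\tau\log(2+1/\tau)+H_b(\tau),$$

where the right side is zero for $\tau=0$.

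**Proof:** See Appendix A.

**Lemma 2.** Let $\mathcal H_n(r)=\{x\in\mathcal X^n:w(x)>e^{-nr}\}$.

(a) If $0<r<\underline H$, there are $\beta_n\to0$ such that $\|v_{\mathcal H_n(r)}\|\le\beta_n\|v\|$ for all $v\in V_n$.

(b) Suppose $\|v_A\|\le\beta\|v\|$ on $V_n$, with $\beta\le1/2$. Then there is a private $g:\mathcal X^n\to[0,1]$ with mean $\beta$ such that $g=1$ on $A$ and $g\le2\beta$ elsewhere.

(c) Let $0<\omega\le q$. Let $\xi_x$, $x\in\mathcal X^n$, be independent and centered, with $|\xi_x|\le1$, $\mathbb E\xi_x^2\le q$, and $\xi_x=0$ whenever $w(x)>\omega$. Then each of

$$\sup_{v\in V_n,\|v\|\le1}\Big|\sum_x\xi_xv(x)\Big|,\qquad \sup_{v\in V_n,\|v\|\le1}\Big|\sum_x\xi_x|v(x)|\Big|$$

exceeds $4t\sqrt{q\omega}$ with probability at most $2|\mathcal X|^ne^{1-t}$.

**Proof:** See Appendix B.

The third lemma is the main construction. It replaces a private channel of small enough rate by a deterministic semantic and independent noise.

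**Lemma 3.** Let $0<R<r<\underline H$. For all large $n$, let $B_n\in\{0,\dots,K_n-1\}$ be the output of a private channel on $\mathcal X^n$, with $K_n\le e^{nR}$. Suppose that $B_n=0$ whenever $X^n\in\mathcal H_n(r)$. Then

$$C\ge\limsup_n\frac1n\sum_j\lambda_jI(Y_j^n;B_n).$$

**Proof:** See Appendix C.

We also use the following form of the Hahn–Banach theorem.

**(HB)** If a linear functional on $V_n$ satisfies $|\varphi(v)|\le t\|v_F\|$, then $\varphi(v)=\sum_xe(x)v(x)$ for some $e$ supported on $F$ with $|e|\le t$.

**Hidden private data:**

**Theorem 1.** There is a constant $E_0$, depending only on $P_{SX}$, such that, uniformly over additive mechanisms with $I(S^n;U)\le e^{-nE_0}$,

$$I(X^n;U)\le n\overline H+o(1). \tag{4}$$

Consequently $C\le\sum_j\lambda_j\min\{H(Y_j|S),\overline H\}$. For the single task $Y=X$,

$$\underline H\le C\le\overline H. \tag{5}$$

Suppose that $S-\sigma(X)-X$ is a Markov chain for a function $\sigma$, and that the laws $P_{S|\sigma(X)=a}$ are linearly independent. Then

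$$\underline H=\overline H=\min_aH(X|\sigma(X)=a). \tag{6}$$

**Proof:** *Upper bound.* Write a pmf $P\in V$ as $\sum_s\alpha_sP_{X|s}$. Then $\sum_s\alpha_s=1$. Put $\kappa=\max_s|\alpha_s|/P_S(s)$, and let $P'_U$ be the output law for input $P^{\otimes n}$. We have

$$P'_U-P_U=\sum_{s^n}\Big(\prod_i\alpha_{s_i}\Big)(P_{U|s^n}-P_U).$$

If the leakage is at most $\epsilon$, the Pinsker and Jensen inequalities give

$$d_{\rm TV}(P'_U,P_U)\le\kappa^n\sqrt{\epsilon/2}. \tag{7}$$

Choose $P$ attaining $\overline H$. Apply Lemma 1, with $k\le|\mathcal X|^n$, to the images of $P_X^{\otimes n}$ and $P^{\otimes n}$ under $f$. The second input carries at most $n\overline H$ nats. This proves (4) for any $E_0>2\log(\kappa|\mathcal X|)$. The bound on $C$ follows because also $I(Y_j^n;U)\le\epsilon+nH(Y_j|S)$.

*Lower bound.* Assume $\underline H>0$. Fix $0<R<r<\underline H$ and $\delta\in(0,1)$. Put $K=\lfloor e^{nR}\rfloor-1$, and let $F$ be the complement of $\mathcal H_n(r)$. Give each $x\in F$ an independent uniform label in $\{1,\dots,K\}$. Let $G_b$ be the indicator of label $b$ minus $\mathbf 1_F/K$.

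By Lemma 2(a), Lemma 2(c) with $q=1/K$ and $t=n^2$, and a union bound, some labeling satisfies

$$\Big|\sum_xG_b(x)v(x)\Big|\le o(1/K)\|v_F\|\quad\text{for all }b\text{ and }v\in V_n.$$

By (HB), there are functions $e_b$ supported on $F$, uniformly $o(1/K)$, with $G_b-e_b\perp V_n$. Their average $\bar e$ is orthogonal to $V_n$, since $\sum_bG_b=0$. Take $g$ from Lemma 2(b) for $\mathcal H_n(r)$ and define

$$W(0|\cdot)=g,\qquad W(b|\cdot)=\frac{1-g}K+(1-\delta)(G_b-e_b+\bar e).$$

For large $n$ this is a private channel. It outputs $0$ outside $F$, and it outputs the label of $x\in F$ with probability at least $1-\delta$. Each nonzero output has probability $(1-\beta_n)/K$. Hence $I(X^n;B_n)\ge(1-\delta)nR-o(n)$, and Lemma 3 gives (5).

*Equality case.* Under the last hypothesis, $V$ is spanned by the disjointly supported laws $P_{X|\sigma(X)=a}$. Then (2) holds with $w(x)=P(x|\sigma(x))$ and with $u_x$ the coordinate vector indexed by $\sigma(x)$. Substituting in the definitions gives (6). ∎

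The bounds in (5) vanish together. This leads to a criterion for every source and every set of tasks.

**Theorem 2.** We have $C>0$ if and only if both of the following hold:

1. $V$ contains no point mass.
2. $P_{X|Y_j=y}\notin V$ for some $j$ and $y$.

**Proof:** If condition 1 fails, then $\overline H=0$ and $C=0$. If condition 2 fails, the argument for (7) applies to each product law $P_{X^n|Y_j^n=y^n}$. Thus $d_{\rm TV}(P_{U|y^n},P_U)\to0$ as $\epsilon\downarrow0$. Since $Y_j^n$ has a finite alphabet, $I(Y_j^n;U)\to0$.

Now assume both conditions. If $w(x)=1$, then (3) shows that $u_x$ is orthogonal to every other $u_{x'}$. Taking $y=u_x$ in (2) would put a point mass in $V$. Hence $w<1$ everywhere and $\underline H>0$.

Choose $a\perp V$ with $|a|\le1/2$ and $\sum_xa(x)P_{X|Y_j=y}(x)\ne0$. Define a bit $Z$ by $P(Z=1|x)=1/2+a(x)$. It is independent of $S$, and $I(Y_j;Z)>0$.

Pick $\gamma>0$, $R$ and $r$ with $\gamma\log2<R<r<(1-\gamma)\underline H$. Put $n_1=\lfloor\gamma n\rfloor$ and $n_2=n-n_1$. Since $w\le1$, the last $n_2$ letters of any $x\in\mathcal H_n(r)$ lie in $\mathcal H_{n_2}(r/(1-\gamma))$. Take $g$ for the latter set from Lemma 2(a),(b).

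Output $0$ with probability $g$, evaluated on the last $n_2$ letters. Otherwise output a nonzero index for $Z^{n_1}$, generated from the first $n_1$ letters. This channel satisfies the hypotheses of Lemma 3. Its erasure event has vanishing probability and is independent of the first $n_1$ letters. Therefore $C\ge\gamma\lambda_jI(Y_j;Z)>0$. ∎

**Observable private data:**

Let $(S_i,X_i)$, $1\le i\le N$, be independent pairs, each with an arbitrary joint law. Put $S=(S_i)_i$ and $X=(X_i)_i$. Let $Z_i$ be a function of $X_i$, and let task $j$ be $Y_j=(Z_i)_{i\in A_j}$. Define $\mu_i=\sum_{j:\,i\in A_j}\lambda_j$. The case $N=1$ covers the single-task model of [1], and $Z_i=X_i$ gives its multi-task model.

**Theorem 3.** For this source and these tasks,

$$
C_{\rm obs}=\max\Big\{\sum_i\mu_ir_i:\ 0\le r_i\le H(Z_i|S_i),\quad \sum_ir_i\le\sum_i\min_sH(X_i|S_i=s)\Big\}. \tag{8}
$$

In particular, for any $P_{SX}$ and any single task $h(X)$,

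$$C_{\rm obs}=\min\Big\{H(h(X)|S),\ \min_sH(X|S=s)\Big\}. \tag{9}$$

**Proof:** By (6) for the source $(S,X)$, both $\underline H$ and $\overline H$ equal

$$H_*:=\min_sH(X|S=s)=\sum_i\min_sH(X_i|S_i=s).$$

*Converse.* Put $r_i=\frac1nI(Z_i^n;U|S^n,Z_1^n,\dots,Z_{i-1}^n)$. Then $r_i\le H(Z_i|S_i)$, and (4) gives $\sum_ir_i\le H_*+o(1)$. The $Z_i^n$ are independent given $S^n$, so the chain rule yields

$$I(Y_j^n;U)\le\epsilon+I(Y_j^n;U|S^n)\le\epsilon+n\sum_{i\in A_j}r_i .$$

Summing with weights $\lambda_j$ proves the converse.

*Achievability.* Assume $H_*>0$. Take feasible $(r_i)$, fix $\delta\in(0,1)$, and put $R_i=(1-\delta)r_i$. Choose $R,r$ with $\sum_iR_i<R<r<H_*$.

By privacy amplification [15], there is a function $B_i$ of $Z_i^n$ with $\lfloor e^{nR_i}\rfloor$ values such that the law of $(B_i,S_i^n)$ is within total variation $o(1)$ of the uniform law times $P_{S_i^n}$. Let $B=(B_i)_i$. Maximal coupling, conditionally on $S^n$, gives a uniform variable independent of $S^n$ that equals $B$ with probability $1-o(1)$. Replace this variable by a new symbol $0$ independently with probability $\beta_n$, where $\beta_n$ comes from Lemma 2(a). Call the result $\tilde B$.

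Condition on $S^n=s^n$. The source lies in $\mathcal H_n(r)$ with some probability $p\le\beta_n$. Consider two events:

- $E_1$: the source is in $\mathcal H_n(r)$ and $\tilde B\ne0$. This has probability $p(1-\beta_n)$.
- $E_2$: the source is outside $\mathcal H_n(r)$ and $\tilde B=0$. This has probability $(1-p)\beta_n$, which is at least as large.

Output $0$ on $E_1$. On a randomized subevent of $E_2$ of the same probability, output a fresh sample from the law of $\tilde B$ given $E_1$. Otherwise output $\tilde B$.

The output law given $s^n$ is unchanged, so the resulting channel satisfies the hypotheses of Lemma 3. Its output equals $B$ with probability $1-o(1)$. By Fano's inequality, it gives task $j$ at least $n\sum_{i\in A_j}R_i-o(n)$ nats. Apply Lemma 3 and let $\delta\downarrow0$. ∎

**Remark 2.** The optimum in (8) serves the components in decreasing order of $\mu_i$ until the common budget is exhausted. Even a component that no task requests contributes to the budget.

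### Comparison

With unrestricted noise, the rate in the setting of Theorem 3 is $\sum_i\mu_iH(Z_i|S_i)$, obtained by applying [3] to each component. Independence of the noise therefore adds exactly one constraint, the last one in (8).

**Example 1.** Following [1, Example 1], let $X=(X_1,X_2,X_3)$, $h(X)=(X_1,X_2)$ and $S=X_1+X_2$. Take the coordinates independent, with $X_1,X_2$ fair bits. Measured in bits, the unrestricted rate is $1/2$, while (9) gives $\min\{1/2,H(X_3)\}$. Thus the rate depends on a coordinate that is independent of the task and the private data.

**Example 2.** Let each of two independent components be a pair of independent fair bits. Let $S_1$ be the integer sum of the first pair and $S_2$ the parity of the second. The tasks are the two components, with priorities $3$ and $1$. Separate additive mechanisms attain weighted rate $1$ bit. A joint additive mechanism attains $2$, and unrestricted noise attains $5/2$. The optimality of parallel mechanisms in [5] therefore fails for independent noise.

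**Example 3.** Condition 2 of Theorem 2 is the feasibility condition for unrestricted mechanisms with hidden $S$ (cf. [4]). Condition 1 is the additional cost of independent noise. Let $X$ be uniform on $\{1,\dots,k\}$ given $S=0$, where $k\ge3$. Given $S=1$, let symbol $1$ be slightly more likely and the other symbols equally likely. Then $V$ contains a point mass, so $C=0$ however weak the dependence is. In contrast, replacing $X=1$ by a uniformly chosen other symbol is perfectly private and has utility $P(X\ne1)\log(k-1)$.

These losses concern very small leakage. By (4) they persist for leakage $e^{-nE_0}$. If the leakage is only required to tend to zero with $n$, privacy amplification attains $H(h(X)|S)$ without noise. We have not determined $C$ for general hidden private data.

## Appendix A: Proof of Lemma 1

The chain rule gives

$$\Phi(\nu*\alpha,Q)=\Phi(\alpha,Q)+\Phi(\nu,\alpha*Q). \tag{10}$$

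Two noise laws at total variation distance $\tau$ are mixtures with a common component $Q_0$ of weight $1-\tau$. Revealing the mixture indicator cannot decrease the information, and increases it by at most $H_b(\tau)$. Hence, for either law, $\Phi(\nu,\cdot)$ lies between $(1-\tau)\Phi(\nu,Q_0)-H_b(\tau)$ and $(1-\tau)\Phi(\nu,Q_0)+\tau H(\nu)$.

Put $\Delta=\Phi(\alpha,Q)-\Phi(\beta,Q)$. Applying this observation to $\alpha*Q$ and $\beta*Q$ in (10) gives

$$\Phi(\nu*\alpha,Q)-\Phi(\nu*\beta,Q)\ge\Delta-\tau H(\nu)-H_b(\tau).$$

Sum over $\nu=\alpha^{*i}*\beta^{*(m-1-i)}$ for $0\le i<m$. The left side telescopes to $\Phi(\alpha^{*m},Q)-\Phi(\beta^{*m},Q)$. By commutativity, a convolution of at most $m$ of these factors has at most $(m+1)^k$ atoms. Therefore

$$\Delta\le(1/m+\tau)\,k\log(m+1)+H_b(\tau).$$

Take $m=\lceil1/\tau\rceil$, or let $m\to\infty$ if $\tau=0$. Exchanging $\alpha$ and $\beta$ finishes the proof. ∎

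## Appendix B: Proof of Lemma 2

(a) Draw $x^n$ from the law $|v|/\|v\|$. Fixing all coordinates of $v$ but one leaves a vector of $V$. Thus $\log(1/w(x_i))$ has conditional mean at least $\underline H$ given the other coordinates, and hence also given the preceding ones. It lies in $[0,b]$, where $b=\max_{x\in\mathcal X}\log(1/w(x))$. The Azuma–Hoeffding inequality gives the claim with $\beta_n=\exp(-2n(\underline H-r)^2/b^2)$.

(b) We have $|\sum_{x\in A}v(x)|\le\frac\beta{1-\beta}\|v_{A^c}\|$. By (HB), there is $e$ supported on $A^c$ with $|e|\le\beta/(1-\beta)$ and $\mathbf 1_A-e\perp V_n$. Take $g=\beta+(1-\beta)(\mathbf 1_A-e)$.

(c) In (2), the vector $y$ representing $v$ equals $\sum_{x'}v(x')u_{x'}$. Hence, for any real coefficients $c_x$,

$$\Big|\sum_xc_xv(x)\Big|\le\|v\|\max_{x'}\Big|\sum_xc_xw(x)\langle u_x,u_{x'}\rangle\Big|. \tag{11}$$

Let $\Gamma$ be either supremum, let $\varepsilon_x$ be independent fair signs, and put $s=1/(4\sqrt{q\omega})$. Inside the expectation of a convex increasing function, symmetrization costs a factor $2$. Removing the absolute values by contraction costs another factor $2$ [16, Lemma 6.3 and Theorem 4.12]. With (11), this gives

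$$
\mathbb Ee^{s\Gamma}\le\mathbb E\exp\Big(4s\sup_{\|v\|\le1}\Big|\sum_x\varepsilon_x\xi_xv(x)\Big|\Big)
\le2\sum_{x'}\prod_x\mathbb E\cosh\big(4s\,\xi_xw(x)\langle u_x,u_{x'}\rangle\big).
$$

Each argument of $\cosh$ has absolute value at most $\sqrt{\omega/q}\le1$, and $\cosh a\le1+a^2$ in that range. By (3), the right side is at most $2|\mathcal X|^n\exp(16s^2q\omega)=2e|\mathcal X|^n$. Markov's inequality completes the proof. ∎

## Appendix C: Proof of Lemma 3

We place the outputs of the given channel on a circle and round the channel to a deterministic map. We then move a reserved set of inputs slightly, until all low-order Fourier coefficients are exactly private. The noise removes the remaining coefficients.

Fix $\delta\in(0,1/8)$. Let $K$ be $K_n$ rounded up to a power of two. Put $D=nK$, choose $J=2^\ell$ with $nD\le J<2nD$, and put $\omega=e^{-nr}$. Then $\ell=O(n)$, and $J\omega$ tends to zero exponentially. Multiply the outputs of the given channel $W$ by $J/K$, so that they lie in $\{0,\dots,J-1\}$. Throughout, $n$ is large.

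**Step 1: Making room.** For a sufficiently large $m$ there is $A\subseteq\mathcal X^m$ with

$$\tfrac\delta2\|v\|\le\|v_A\|\le2\delta\|v\|\qquad(v\in V_m).$$

To obtain it, keep each point outside $\mathcal H_m(r)$ independently with probability $\delta$, and apply Lemma 2(a),(c) with $t=m^2$. Fix $m$ and $A$.

We work with inputs $x=(x^1,x^2)\in\Omega=\mathcal X^n\times\mathcal X^m$. From now on $v$ ranges over $V_{n+m}$. Let $g_1$ and $g_2$ be given by Lemma 2(b) for $\mathcal H_n(r)$ and $A$, with means $\beta_n$ and $2\delta$. Put $\rho_b=\frac12\mathbf 1[b=0]+\frac1{2J}$ and define the private channel

$$
W^1(b|x)=(1-g_2(x^2))W(b|x^1)+g_2(x^2)\big(g_1(x^1)\mathbf 1[b=0]+(1-g_1(x^1))\rho_b\big).
$$

If $w(x)>\omega$, then $x^1\in\mathcal H_n(r)$, and the row $W^1(\cdot|x)$ is a point mass. On $\mathcal A=\mathcal H_n(r)^c\times A$ we have $w\le\omega$ and $\rho_b/2\le W^1(b|x)\le2\rho_b$. Fixing first $x^1$ and then $x^2$ gives

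$$\|v_{\mathcal A}\|\ge\tfrac\delta2(1-\beta_n)\|v\|\ge\tfrac\delta4\|v\|.$$

**Step 2: Reserving inputs.** Independently put each $x\in\mathcal A$ in a set $\mathcal F$ with probability $1/2$, or in a set $\mathcal R_b$ with probability $W^1(b|x)/2$. Obtain $W^2$ from $W^1$ by replacing each row in $\mathcal R_b$ with the point mass at $b$. Then $\mathbb EW^2=W^1$.

Both $\mathbf 1_{\mathcal R_b}(x)$ and $W^2(b|x)$ have variance at most $\rho_b$. Moreover, $4n^2\sqrt{\rho_b\omega}=o(\rho_b)$ uniformly in $b$. Lemma 2(c) with $t=n^2$ and a union bound give a realization such that, for all $v$,

$$\frac\delta{40J}\|v\|\le\|v_{\mathcal R_b}\|\le\frac1J\|v\|\qquad(1\le b<J), \tag{12}$$

$$\|v_{\mathcal F}\|\ge\frac\delta{10}\|v\|,\qquad\Big|\sum_x(W^2-W^1)(b|x)v(x)\Big|\le o(\rho_b)\|v\|\qquad(0\le b<J).$$

By (HB), there are $e_b$ supported on $\mathcal F$, uniformly $o(\rho_b)$, with $(W^2-W^1)(b|\cdot)-e_b\perp V_{n+m}$. Their sum $e$ is orthogonal to $V_{n+m}$ and is uniformly $o(1)$. Define

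$$W^3(b|\cdot)=W^2(b|\cdot)-e_b+\rho_be .$$

Its rows sum to one. Its entries are nonnegative, because $W^2(b|x)\ge\rho_b/2$ on $\mathcal F$. It is private, because $(W^3-W^1)(b|\cdot)\perp V_{n+m}$.

Only rows in $\mathcal A$ were changed, and $g_2=1$ there. Thus $W^3(b|x)\ge(1-g_2(x^2))W(b|x^1)$. The output of $W^3$ can therefore be coupled to equal that of $W$ except with probability $2\delta$. By Fano's inequality, each task loses at most $2\delta\log J+\log2$.

**Step 3: Rounding.** We use the following theorem from [13]. Given vectors $a_x$ of Euclidean norm at most $\sigma$ and numbers $z_x^0\in[-1,1]$, there are random signs $z_x$ such that, for every vector $y$,

$$\mathbb E\exp\Big\langle y,\sum_x(z_x-z_x^0)a_x\Big\rangle\le\exp(20\sigma^2\|y\|_2^2). \tag{13}$$

We round $W^3$ in $\ell$ stages. Before each stage, every row is supported on a dyadic interval, and the stage confines it to one half of that interval. Rows already supported on one half are unchanged. In particular, this applies to all rows with $w(x)>\omega$ and all rows in the sets $\mathcal R_b$.

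Write each remaining row as $\frac{1+z_x^0}2W_x^++\frac{1-z_x^0}2W_x^-$, where $W_x^\pm$ are its conditional laws on the two halves. Put $\Delta_x=(W_x^+-W_x^-)/2$. Apply (13) to

$$a_x=\big(w(x)\,u_x\otimes(\Delta_x(I))_I,\ \ \omega\mathbf e_x\big).$$

Here $I$ ranges over the dyadic intervals of lengths $1,2,\dots,J/2$, and $\mathbf e_x$ is a coordinate vector. Each length contributes at most $1/2$ to $\sum_I\Delta_x(I)^2$, so $\|a_x\|_2^2\le\ell\omega^2$.

Add $(z_x-z_x^0)\Delta_x$ to the row, which turns it into $W_x^+$ or $W_x^-$. The coordinates $\omega\mathbf e_x$ in (13) force $\mathbb Ez_x=z_x^0$. After all stages we have a random map $c:\Omega\to\{0,\dots,J-1\}$ with $P(c(x)=b)=W^3(b|x)$.

Apply (13) conditionally at each stage. For each $I$ and $x'$, the sum

$$\sum_x\big(\mathbf 1[c(x)\in I]-W^3(I|x)\big)w(x)\langle u_x,u_{x'}\rangle$$

then has moment generating function at most $\exp(20\ell^2\omega^2s^2)$ at $s$. Its absolute value exceeds $n\ell\omega$ with probability at most $2e^{-n^2/80}$. There are fewer than $2J|\Omega|$ pairs $(I,x')$, and every initial segment is a disjoint union of at most $\ell$ of the intervals. By (11), with probability $1-o(1)$,

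$$\Big|\sum_x\big(\mathbf 1[c(x)\le b]-W^3([0,b]|x)\big)v(x)\Big|\le\eta\|v\|\quad\text{for all }b,v, \tag{14}$$

where $\eta=n\ell^2\omega$. Note that $J\eta\to0$.

The weighted utility is convex in the channel and is $O(n)$. We can therefore fix a map $c$ that satisfies (14) and whose utility is at least that of $W^3$ minus $o(n)$. Taking $v=P_X^{\otimes(n+m)}$ in (14) shows that $c(X^{n+m})$ is a multiple of $J/K$ except with probability at most $2\delta+2J\eta$.

**Step 4: Restoring exact privacy.** Let $\mathcal E$ be the space of families $p=(p_x)_{x\in\Omega}$ of real trigonometric polynomials with period one, mean zero and degree at most $D$, such that $(p_x(t))_x\in V_{n+m}$ for all $t$. This space is finite-dimensional and closed under differentiation. Give it the norm $\|p\|_{\mathcal E}=\sum_x\int_0^1|p_x'|$. For $\theta\in[0,1]^\Omega$, define the linear functional

$$\Lambda_\theta(p)=\sum_x\Big(p_x(\theta_x)-\sum_bW^3(b|x)p_x(b/J)\Big).$$

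Integration by parts and (14) give $|\Lambda_{c/J}(p)|\le\eta\|p\|_{\mathcal E}$.

Let $\psi(a)=a/(|a|+\zeta)$ with $\zeta>0$, so that $a\psi(a)\ge|a|-\zeta$. Define $\theta(p)$, continuously in $p$, by

$$\theta_x(p)=\frac{b+\psi(p_x'(b/J))}J\quad\text{if }x\in\mathcal R_b,\ b\ge1,$$

and $\theta_x(p)=c(x)/J$ otherwise. Put $I_b=[(b-1)/J,(b+1)/J]$. The oscillation of $p'_x$ on $I_b$ is at most $\int_{I_b}|p_x''|$. Hence, for $x\in\mathcal R_b$ with $b\ge1$,

$$
\begin{aligned}
p_x(\theta_x(p))-p_x(b/J)&\ge\frac1J\Big(|p'_x(b/J)|-\zeta-\int_{I_b}|p''_x|\Big)\\
&\ge\frac12\int_{I_b}|p_x'|-\frac2J\int_{I_b}|p_x''|-\zeta .
\end{aligned}
$$

The intervals $I_1,\dots,I_{J-1}$ cover almost every point of $[0,1]$ once or twice. Sum over $x$ and $b$, using (12) and Bernstein's inequality $\int_0^1|p''_x|\le2\pi D\int_0^1|p'_x|$. For $\|p\|_{\mathcal E}=1$ we obtain

$$\Lambda_{\theta(p)}(p)\ge\frac1J\Big(\frac\delta{80}-\frac{8\pi D}J-J\eta\Big)-|\Omega|\zeta>0, \tag{15}$$

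provided that $\zeta$ is small enough.

Choose an inner product on $\mathcal E$ and represent $\Lambda_{\theta(p)}$ by a vector $\Gamma(p)$. Suppose that $\Gamma$ has no zero in the unit ball. By Brouwer's theorem, $p\mapsto-\Gamma(p)/\|\Gamma(p)\|_{\mathcal E}$ has a fixed point. That point has norm one and $\Lambda_{\theta(p)}(p)<0$, contradicting (15).

Thus $\Lambda_\theta=0$ for some $\theta$ with $|\theta_x-c(x)/J|\le1/J$ for all $x$. Take $p_x=v(x)\varphi$, with $\varphi$ of mean zero, and recall that $W^3$ is private. Since constants are private too,

$$x\mapsto\varphi(\theta_x)\text{ is private for every trigonometric polynomial }\varphi\text{ of degree at most }D. \tag{16}$$

**Step 5: Adding the noise.** Let $M_0$ be independent of the data, with the Fejér density on $\mathbb R/\mathbb Z$,

$$F(t)=\frac{\sin^2(\pi(D+1)t)}{(D+1)\sin^2(\pi t)} .$$

Put $\Theta=\theta_{X^{n+m}}+M_0 \bmod 1$. Since $F$ has degree $D$, (16) shows that $\Theta$ is exactly independent of $S^{n+m}$.

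The distance from $M_0$ to zero exceeds $1/(4K)$ with probability at most $2K/D=2/n$. Rounding $\Theta$ to the nearest multiple of $1/K$ therefore recovers $c(X^{n+m})/J$, except with probability $2\delta+o(1)$. By Fano's inequality and Steps 2 and 3,

$$\sum_j\lambda_jI(Y_j^{n+m};\Theta)\ge\sum_j\lambda_j\big(I(Y_j^n;B_n)-4\delta nR\big)-o(n). \tag{17}$$

This proves the lemma for addition modulo one.

**Step 6: Passing to the integers.** Keep $n$ fixed and let $G>D$ be an integer. Define

$$f(x)=\lfloor G\theta_x\rfloor,\qquad P(M=i)=G^{-2}F(i/G),\quad0\le i<G^2 .$$

These probabilities sum to one because $F$ has degree less than $G$. As $G\to\infty$, the law of $f(x)+M$ is within total variation $O(1/G)$ of the law

$$i\mapsto G^{-2}F(i/G-\theta_x),\qquad0\le i<G^2 .$$

The latter laws form a private channel, by (16). Its utilities are Riemann sums that converge to those of $\Theta$. Mutual information is uniformly continuous in total variation when one variable has a fixed finite alphabet. Hence the leakage of $f(X^{n+m})+M$ tends to zero, and its utility tends to the left side of (17).

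It follows that $\lim_{\epsilon\downarrow0}a_{n+m}(\epsilon)$ is at least the right side of (17). Divide by $n+m$, take the upper limit in $n$, and let $\delta\downarrow0$. ∎
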